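\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\prob}[1]{\ensuremath{1|\mbox{\it resch-LIFO}|#1}}
\newcommand{\Z}{\mathbb{Z}}

\title{Faster rescheduling of jobs with a LIFO buffer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence of $n$ jobs with integer data reaches a single machine, and jobs can be postponed by passing them through a stack of capacity $S$. Nicosia, Pacifici, Pferschy, Resch and Righini showed that the maximum lateness can be minimized in $O(n^3S)$ time and the number of late jobs in $O(n^4S)$ time. We lower the first bound to $O(n^2S)$ by an elementary algorithm, and the second to $O(n^{3.751}S)$ by means of fast matrix multiplication. The second method also speeds up the minimization of the weighted number of late jobs when the weights are polynomially bounded. For every sum of nonnegative, integer-valued, regular cost functions we give an approximation scheme with running time $O(n^2S^3/\varepsilon^2)$ up to logarithmic factors. All algorithms are deterministic. Arithmetic operations and evaluations of cost functions are counted at unit cost.
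\end{abstract}

\section{Introduction}

A machine in a production line usually receives its jobs in an order that was chosen for an earlier stage. If this order is poor for the machine, it can be repaired only as far as the handling equipment allows. We consider a conveyor with a robot that lifts jobs onto a stack of capacity $S$ and later returns them to the line, last in first out (LIFO). The task is to find the best sequence that can be produced in this way.

The complexity of this problem was studied by Nicosia et al.\ (2021). Their dynamic programs take $O(n^3S)$ time for the total weighted completion time and for the maximum lateness, and $O(n^4S)$ time for the number of late jobs. As $S\le n$, they state these bounds as $O(n^4)$ and $O(n^5)$. For the weighted number of late jobs they prove NP-hardness and give an $O(n^3S\beta)$ algorithm, where $\beta$ is the smaller of the total processing time $P$ and the total weight $W$. Pferschy et al.\ (2022) return to the weighted problem with integer programs, branch-and-bound and a pseudo-polynomial dynamic program with dominance rules, which they compare experimentally. We know of no published improvement of the above worst-case bounds.

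A related line of research accelerates dynamic programs over intervals through $(\min,+)$ matrix products. Bringmann et al.\ (2019) obtained subcubic time for matrices with bounded differences. Chi et al.\ (2022) gave a faster randomized algorithm for monotone matrices, which Jin et al.\ (2026) derandomized. Alman and Vassilevska Williams (2026) showed that the general product is truly subcubic, and Barouch Essayag and Zabokritskiy (2026) compute it deterministically in $O(n^{2.994})$ time. Products under online unit updates that are not concentrated in a row or column have also been studied; see the introduction of Hajiaghayi et al.\ (2026).

These algorithms do not directly help with late jobs. The best order of a subsequence depends on its starting time, so the matrix entries are step functions. Together they have up to order $n^3$ steps, and one product per step is far too expensive. Our main technical result, Lemma~\ref{lem:product}, computes the product for all starting times at once. It applies because of a simple property of LIFO schedules, which also drives our elementary algorithms: deleting the job that arrives last preserves feasibility and delays no other job.

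Table~\ref{tab} lists the results. Throughout, $\omega<3$ is a fixed constant such that a bilinear algorithm multiplies $s\times s$ integer matrices in $O(s^\omega)$ operations. Every $\omega>9/4$ qualifies (OpenAI 2026; Pass 2026), which gives $O(n^{3.751}S)$ for the number of late jobs. The earlier value $\omega=2.372$ (Alman et al.\ 2025) gives $O(n^{3.791}S)$.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Objective & Nicosia et al.\ (2021) & This paper & Theorem\\
\midrule
$L_{\max}$ & $O(n^3S)$ & $O(n^2S)$ & \ref{th:lmax}\\
$\Phi_{\max}$ & $O(n^3S)$ per tested value & $O((n^2S+n\log P)\log(nP))$ in total & \ref{th:phi}\\
$\sum U_j$ & $O(n^4S)$ & $n^{3+\omega/3+o(1)}S$ & \ref{th:late}\\
$\sum w_jU_j$ & $O(n^3S\beta)$ & $n^{2+\omega/3}S\,w_{\max}^{1/3}W^{1+o(1)}$ & \ref{th:weighted}\\
 & & $O(n^{2.997}S\beta\log^2\beta)$ & \ref{th:weighted}\\
 & & $O(n^2S(f^*+1)^2)$ & \ref{th:small}\\
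$\sum f_j(C_j)$ & -- & ratio $1+\varepsilon$ in $\widetilde O(n^2S^3/\varepsilon^2)$ & \ref{th:fptas}\\
\bottomrule
\end{tabular}
\caption{Running times. Here $f^*$ is the optimal value and $\widetilde O$ hides powers of $\log(nP/\varepsilon)$. In the last row the $f_j$ are nondecreasing with nonnegative integer values.}
\label{tab}
\end{table}

Section~\ref{sec:model} states the problem. Section~\ref{sec:max} treats the min-max objectives, and Sections~\ref{sec:late} and~\ref{sec:weighted} treat the number and the weighted number of late jobs. Section~\ref{sec:sum} deals with general sums, and Section~\ref{sec:conc} concludes.

\section{Problem statement}\label{sec:model}

Jobs $1,\dots,n$ arrive in this order. Job $j$ has an integer processing time $p_j\ge0$, an integer due date $d_j$ and an integer weight $w_j\ge1$. We write $P_b=p_1+\dots+p_b$, $P=P_n$, $W=\sum_jw_j$ and $w_{\max}=\max_jw_j$, and assume $n,P\ge2$ and $1\le S\le n$. If job $j$ completes at $C_j$, its lateness is $C_j-d_j$, and $U_j\in\{0,1\}$ indicates whether $C_j>d_j$. More generally, it incurs the cost $f_j(C_j)$, where $f_j$ is a \emph{regular} (nondecreasing) function on $\Z$. A general cost function is given on $\{0,\dots,P\}$ and continued by constants on both sides. Arithmetic operations and evaluations of $f_j$ take unit time.

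Nicosia et al.\ also consider the $\Omega$-constrained problem, in which only the jobs of a given set $\Omega$ may be moved. We include $\Omega$ from the outset, so all our results hold for this variant.

\begin{definition}
A \emph{move} $i\to j$, with $i<j$ and $i\in\Omega$, takes out job $i$ and reinserts it directly behind the jobs $i+1,\dots,j$. Moves $i\to j$ and $i'\to j'$ with $i<i'$ are \emph{compatible} if $j<i'$ or $j'\le j$. In the latter case the second move is \emph{nested} in the first. For $0\le a\le b\le n$ let $(a,b]=\{a+1,\dots,b\}$. An \emph{$\ell$-arrangement} of $(a,b]$ is an order of these jobs produced by pairwise compatible moves of distinct jobs within $(a,b]$, with no chain of more than $\ell$ nested moves. It is a \emph{block} if $a<b$ and job $a+1$ comes last.
\end{definition}

The feasible schedules are the $S$-arrangements of $(0,n]$, processed from time $0$ without idle time. We write \prob{f} for the problem of minimizing $f$ over them.

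The $\ell$-arrangements are exactly the concatenations of blocks, themselves $\ell$-arrangements, on consecutive intervals. A block on $(a,b]$ exists if and only if $b=a+1$, or $\ell\ge1$ and $a+1\in\Omega$. We then call $(a,b)$ \emph{$\ell$-admissible}. Such a block consists of an arbitrary $(\ell-1)$-arrangement of $(a+1,b]$ followed by job $a+1$. The index $\ell-1=-1$ occurs only for the empty interval.

For $t\in\Z$, let $F_\ell(a,b;t)$ be the least total cost of an $\ell$-arrangement of $(a,b]$ started at time $P_a-t$. Let $G_\ell(a,b;t)$ be the same minimum over blocks, which is $+\infty$ unless $(a,b)$ is $\ell$-admissible. Then $F_\ell(a,a;t)=0$ and
\begin{align}
G_\ell(a,b;t)&=f_{a+1}(P_b-t)+F_{\ell-1}(a+1,b;t+p_{a+1})&&\text{if $(a,b)$ is $\ell$-admissible},\label{eq:G}\\
F_\ell(a,b;t)&=\min_{a\le k<b}\{F_\ell(a,k;t)+G_\ell(k,b;t)\}&&\text{if }a<b.\label{eq:F}
\end{align}
The least total cost of a feasible schedule is $f^*=F_S(0,n;0)$. This is the decomposition of Nicosia et al., except that \eqref{eq:F} splits off the last block instead of the first. The change lets us use the following property.

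\begin{lemma}\label{lem:delete}
Deleting job $b$ from an $\ell$-arrangement of $(a,b]$ gives an $\ell$-arrangement of $(a,b-1]$. If the starting time is kept, no completion time increases. If $b-1>a$, a block remains a block.
\end{lemma}

\begin{proof}
Job $b$ is not moved. Drop the move $b-1\to b$, if present, and replace every other move $i\to b$ by $i\to b-1$. Nested pairs of remaining moves stay nested, and disjoint pairs stay disjoint. A job $i$ follows a job $j>i$ exactly when there is a move $i\to j'$ with $j'\ge j$. For $j<b$ this condition is unaffected, so the new moves produce the old order without $b$. The other claims follow since $p_b\ge0$.
\end{proof}

For nonnegative costs, $F_\ell(a,b;t)$ and $G_\ell(a,b;t)$ are therefore nondecreasing in $b$. They are clearly nonincreasing in $t$.

\section{Minimization of a maximum of regular functions}\label{sec:max}

\subsection{Maximum lateness}

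Let $\lambda_\ell(a,b)$ be the least maximum lateness of an $\ell$-arrangement of $(a,b]$ started at $P_a$, with $\lambda_\ell(a,a)=-\infty$. Let $\gamma_\ell(a,b)$ be the same minimum over blocks. An earlier start lowers all lateness values equally. Hence
\begin{align}
\gamma_\ell(a,b)&=\max\{P_b-d_{a+1},\ \lambda_{\ell-1}(a+1,b)-p_{a+1}\}\quad\text{if $(a,b)$ is $\ell$-admissible},\notag\\
\lambda_\ell(a,b)&=\min_{a\le k<b}\max\{\lambda_\ell(a,k),\gamma_\ell(k,b)\},\label{eq:lambda}
\end{align}
and $\gamma_\ell(a,b)=+\infty$ for the other pairs. The two terms in \eqref{eq:lambda} can be separated.

\begin{lemma}\label{lem:sep}
For $a<b$ let $\alpha_\ell(a,b)=\min_{a\le k<b}\gamma_\ell(k,b)$. Then
$\lambda_\ell(a,b)=\max\{\lambda_\ell(a,b-1),\alpha_\ell(a,b)\}$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:delete} gives $\lambda_\ell(a,b)\ge\lambda_\ell(a,b-1)$, and \eqref{eq:lambda} gives $\lambda_\ell(a,b)\ge\alpha_\ell(a,b)$. For the converse, insert into \eqref{eq:lambda} an index $k$ attaining $\alpha_\ell(a,b)$. By Lemma~\ref{lem:delete}, $\lambda_\ell(a,k)\le\lambda_\ell(a,b-1)$.
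\end{proof}

Since $\alpha_\ell(a,b)=\min\{\alpha_\ell(a+1,b),\gamma_\ell(a,b)\}$ with $\alpha_\ell(b,b)=+\infty$, each state now takes constant time. Algorithm~\ref{alg} performs the computation in place. It treats the levels in decreasing order, so that $\lambda[\ell-1,b]$ still holds $\lambda_{\ell-1}(a+1,b)$ when it is read.

\begin{algorithm}[ht]
\caption{Minimizing the maximum lateness}\label{alg}
\begin{algorithmic}[1]
\State $\alpha[\ell,b]\gets+\infty$ and $\lambda[\ell,b]\gets-\infty$ for $-1\le\ell\le S$ and $0\le b\le n$
\For{$a=n-1,\dots,0$}
 \For{$\ell=S,\dots,0$}
  \For{$b=a+1,\dots,n$}
   \If{$(a,b)$ is $\ell$-admissible}
    \State $\alpha[\ell,b]\gets\min\{\alpha[\ell,b],\max\{P_b-d_{a+1},\lambda[\ell-1,b]-p_{a+1}\}\}$
   \EndIf
   \State $\lambda[\ell,b]\gets\max\{\lambda[\ell,b-1],\alpha[\ell,b]\}$
  \EndFor
 \EndFor
\EndFor
\State \Return $\lambda[S,n]$
\end{algorithmic}
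\end{algorithm}

If the values are kept for every $a$, a schedule is recovered from \eqref{eq:lambda} in $O(n^2)$ time. We have proved the following.

\begin{theorem}\label{th:lmax}
An optimal schedule for \prob{L_{\max}} can be found in $O(n^2S)$ time. The optimal value can be found in the same time with $O(nS)$ space.
\end{theorem}

\subsection{Extension to arbitrary regular functions}

Let $\Phi_{\max}=\max_jf_j(C_j)$. Following Nicosia et al., we test whether $\Phi_{\max}\le z$ is attainable by a lateness computation. Job $j$ gets as its due date the largest $c\in\{0,\dots,P\}$ with $f_j(c)\le z$, or $-1$ if there is none, and we ask whether $L_{\max}\le0$ is attainable. A test now takes $O(n^2S+n\log P)$ time.

A weighted-median search, as in Johnson and Mizoguchi (1978), makes the number of tests independent of the range of the $f_j$. Keep an unattainable value $z^-$ and an attainable value $z^+$, initially $-\infty$ and $+\infty$. Call $(j,c)$ a candidate if $0\le c\le P$ and $z^-<f_j(c)<z^+$. The candidates of each job form an interval, which is found by binary search. Take the cost at the middle of each nonempty interval, weight it by the size of the interval, and test the weighted median $z$ of these costs. At least a quarter of the candidates have cost at most $z$, and at least a quarter have cost at least $z$. So no candidate is left after $O(\log(nP))$ tests. The optimal value has the form $f_j(c)$, and hence it then equals $z^+$.

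\begin{theorem}\label{th:phi}
For real-valued regular functions, \prob{\Phi_{\max}} can be solved exactly in $O((n^2S+n\log P)\log(nP))$ time.
\end{theorem}

\section{Minimization of the number of late jobs}\label{sec:late}

In this section job $j$ costs $w_j$ if it is late and $0$ otherwise. The main case is $w_j=1$, but we carry the weights along for use in Section~\ref{sec:weighted}. Job $b$ can always be appended to an arrangement of $(a,b-1]$. Together with Lemma~\ref{lem:delete}, this gives
\begin{equation}\label{eq:diff}
0\le F_\ell(a,b;t)-F_\ell(a,b-1;t)\le w_{\max}\qquad(a<b).
\end{equation}

\begin{definition}
An \emph{$N$-staircase} is a nonincreasing function $h:\Z\to\{0,\dots,N\}$. Its \emph{thresholds} are $\theta_m=\inf\{t:h(t)\le m\}\in\Z\cup\{\pm\infty\}$ for $m=0,\dots,N-1$.
\end{definition}

We store a staircase by its thresholds; those of $F_\ell(a,b;\cdot)$ are the states used by Nicosia et al. Since $h(t)=|\{m:\theta_m>t\}|$, an evaluation takes $O(\log N)$ time. Shifting a staircase, or forming the minimum or the sum of two, takes $O(N)$ time.

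\subsection{Products of matrices of staircases}

The next proof uses several known ideas. Counting sums by polynomial matrix products goes back to Alon et al.\ (1997). Counting them modulo a number and subtracting the false matches is due to Chi et al.\ (2022). The deterministic choice of the modulus follows Jin et al.\ (2026), who build on Chan and Lewenstein (2015). Our snapshots resemble the row balancing of Duan and Pettie (2009). We combine these ideas so that one matrix product serves many starting times, while the false matches are found separately for each query.

\begin{lemma}\label{lem:product}
Let $s,w,N$ be integers with $N\ge2$ and $1\le s,w\le N$. Let $A$ and $B$ be $s\times s$ matrices of $N$-staircases such that $0\le A(i,k+1;t)-A(i,k;t)\le w$ for all $i$, $k<s$ and $t$. Then all the $2N$-staircases
\[
E(i,j;t)=\min_k\{A(i,k;t)+B(k,j;t)\}
\]
can be computed deterministically in time $w^{1/3}s^{2+\omega/3}N^{1+o(1)}$.
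\end{lemma}

\begin{proof}
If $w\ge s^{3-\omega}$, direct computation in $O(s^3N)$ time suffices. Otherwise put
\[
D=\lceil w^{1/3}s^{\omega/3}\rceil,\qquad Q=w^{2/3}s^{1-\omega/3}.
\]
Using $w<s^{3-\omega}\le s^{2\omega-3}$, we obtain
\begin{equation}\label{eq:par}
w<Q\le D\le s,\qquad sw/Q\le D,\qquad Qs^{\omega-1}/D\le D.
\end{equation}
It suffices to achieve time $s^2DN^{1+o(1)}$.

\medskip\noindent\emph{Step 1: smoothing.}
Replace $B(k,j;t)$ by $\min_{k'}\{B(k',j;t)+w\max\{0,k'-k\}\}$. One forward and one backward sweep over each column do this in $O(s^2N)$ total time. The new entries are $N$-staircases and do not exceed the old ones. The product is unchanged, because $A(i,k';t)\le A(i,k;t)+w\max\{0,k'-k\}$. We now have
\[
-w\le B(k+1,j;t)-B(k,j;t)\le0.
\]

\noindent\emph{Step 2: reduction to queries.}
Each finite threshold of an entry of $A$ or $B$ defines an \emph{event}: at that time the entry drops by one. There are at most $2s^2N$ events. We sort them by time, breaking ties arbitrarily.

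A \emph{query} $(i,j,m,t)$, with $0\le m<2N$, asks whether $E(i,j;t)\le m$. As $E$ changes only at event times, each of its thresholds is determined by a binary search over the event times and one earlier time. We run all these searches in parallel. This leaves $O(\log N)$ batches of $q\le2s^2N$ queries each. Fix one batch, and for each of its queries write
\[
x_k=A(i,k;t)+B(k,j;t)-m\qquad(k=1,\dots,s).
\]
Then $|x_k|\le2N$, and $|x_{k+1}-x_k|\le w$ by Step 1. The answer is yes if and only if some $x_k\le0$.

\medskip\noindent\emph{Step 3: snapshots.}
Start from the matrices at $t=-\infty$ and apply the events one at a time. The matrices at any time $t$ are reached after a prefix of the event list. Cut the list into $O(sN/D)$ \emph{epochs} of at most $sD$ events. Call the rows of $A$ and the columns of $B$ \emph{lines}, so that each event belongs to one line. At the start of an epoch, store a copy, or \emph{snapshot}, of every line. Store another snapshot of a line after every $D$-th event that it receives in the epoch. An epoch has at most $s$ of these extra snapshots, hence at most $2s$ row snapshots and $2s$ column snapshots.

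Assign a query to the epoch in which its prefix ends, or to the first epoch if the prefix is empty. Let $u$ and $v$ be the latest snapshots of row $i$ and column $j$ taken in this epoch up to the end of the prefix. Then $x_k\le u_k+v_k-m$ for all $k$, with equality outside a set of at most $2D$ \emph{changed positions}. These positions are read from the event lists of the two lines. They and their values $x_k$ are found in $O(D\log N)$ time.

\medskip\noindent\emph{Step 4: histograms.}
Let $M\le QN^{o(1)}$ be a positive integer. The \emph{histogram} of a query is
\[
H(\rho)=|\{k:x_k\equiv\rho\pmod M\}|\qquad(\rho=0,\dots,M-1).
\]
For each epoch, form one matrix from its row snapshots and one from its column snapshots. Replace every entry $e$ by the monomial $z^{e\bmod M}$ and multiply the two matrices. With fast polynomial arithmetic this takes $Ms^\omega N^{o(1)}$ time. The entry for $(u,v)$, reduced modulo $z^M-1$, counts the indices $k$ in each residue class of $u_k+v_k$. Shifting by $m$ and correcting the changed positions yields $H$. By \eqref{eq:par}, all histograms of the batch are obtained in time
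\begin{equation}\label{eq:hist}
\Bigl(\frac{sN}{D}Ms^\omega+q(M+D)\Bigr)N^{o(1)}\le s^2DN^{1+o(1)}.
\end{equation}

\noindent\emph{Step 5: removing false matches.}
Suppose also that $M\ge w$. If $x_1\le0$, the answer is yes. Otherwise, by considering the first nonpositive term, we see that the answer is yes if and only if some $x_k$ lies in $(-w,0]$.

The windows $(y-w,y]$ with $y\in M\Z$ are disjoint, and the histogram tells us how many $x_k$ lie in their union. It remains to subtract the number of \emph{false} indices $k$, those whose window has $y\ne0$. Define
\[
\Delta_k=\min_{y\in M\Z\setminus\{0\}}\lfloor|x_k-y|/w\rfloor .
\]
False indices have $\Delta_k=0$, and $|\Delta_{k+1}-\Delta_k|\le1$. Start a walk at $k=1$. At index $k$, evaluate $x_k$, check whether $k$ is false, and advance by $L=\max\{1,\Delta_k\}$. Stop when the index exceeds $s$. Every skipped index $k'$ has $\Delta_{k'}>0$, so the walk counts all false indices. A visit takes $O(\log N)$ time.

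For a visit other than the last, each of the $L$ indices $k'=k,\dots,k+L-1$ satisfies $1+\Delta_{k'}\le2L$. The number of visits is therefore at most $1+2\sum_k1/(1+\Delta_k)$. Put
\[
\kappa(x)=\Bigl\lfloor\frac{s}{1+\lfloor|x|/w\rfloor}\Bigr\rfloor,\qquad
\Psi(M)=\sum_{\text{queries}}\ \sum_{k=1}^s\ \sum_{y\in M\Z\setminus\{0\}}\kappa(x_k-y).
\]
If $y$ attains $\Delta_k$, then $s/(1+\Delta_k)\le1+\kappa(x_k-y)$. Thus the number of visits in the whole batch is at most
\begin{equation}\label{eq:visits}
3q+2\Psi(M)/s.
\end{equation}

\noindent\emph{Step 6: choice of the modulus.}
The function $\kappa$ vanishes for $|x|\ge sw$, and $\sum_{x\in\Z}\kappa(x)=O(sw\log N)$. Hence $\Psi(1)=O(qs^2w\log N)$, and only terms with $|y|\le2N+sw\le2N^2$ contribute to $\Psi$.

Let $R=2^{\lceil\sqrt{\log_2N}\rceil}$. Start with $M=1$. While $M<Q$, multiply $M$ by a prime $\pi\in[R,2R]$ that minimizes $\Psi(M\pi)$. There are $O(\sqrt{\log N})$ rounds, and every modulus tried is less than $2RQ=QN^{o(1)}$.

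To find the minimizer, add to $\Psi(M')$ the terms with $y=0$, whose sum does not depend on $M'$. The result is
\[
\sum_{\text{queries}}\ \sum_{\rho=0}^{M'-1}H(\rho)\sum_{x\equiv\rho\ (\mathrm{mod}\ M')}\kappa(x),
\]
where $H$ is the histogram modulo $M'$. The innermost sums are tabulated in $O(sw+M')$ time. So each of the $N^{o(1)}$ moduli tried is evaluated within the bound \eqref{eq:hist}.

A nonzero term of $\Psi(M)$ also occurs in $\Psi(M\pi)$ only if $\pi$ divides the nonzero integer $y/M$. This holds for at most $\log_2(2N^2)$ primes. By Chebyshev's estimate, the number of primes in $[R,2R]$ is at least a constant times $R/\log R$. Averaging shows that the chosen prime satisfies
\[
\Psi(M\pi)\le\frac{c\log^2N}{\pi}\,\Psi(M)
\]
for an absolute constant $c$. The final modulus has $M\ge Q>w$, and
\[
\Psi(M)\le(c\log^2N)^{O(\sqrt{\log N})}\,\frac{\Psi(1)}{M}\le\frac{qs^2w}{Q}N^{o(1)}.
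\]
By \eqref{eq:visits} and \eqref{eq:par}, the walks for this modulus take $qDN^{o(1)}$ time. Each batch is thus answered in time $s^2DN^{1+o(1)}$, as required.
\end{proof}

\subsection{Dynamic programming}\label{sec:dp}

We compute the levels $\ell=0,\dots,S$ in turn, with $N=W+1$. The functions $G_\ell$ are obtained from \eqref{eq:G} in $O(n^2W)$ time. We replace the infinite ones by the constant $N$, which does not affect \eqref{eq:F} because $F_\ell\le W$. All functions are now $N$-staircases.

Since $F_\ell$ appears on both sides of \eqref{eq:F}, we divide the recursion into products, in the spirit of Valiant (1975). For a power of two $s$, an \emph{$s$-interval} is a nonempty set $\{rs,\dots,(r+1)s-1\}\cap\{0,\dots,n\}$ with $r\in\Z$. A \emph{box} of size $s$ is a triple of $s$-intervals $I_1<I_2<I_3$ such that $I_1$ and $I_2$, or $I_2$ and $I_3$, lie in a common $2s$-interval. Boxes exist only for $s\le n$, and there are $O((n/s)^2)$ of size $s$. Every triple $a<k<b$ lies in a box: take the largest $s$ for which $a,k,b$ lie in three different $s$-intervals.

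Initialize the entry $(a,b)$ with $G_\ell(a,b;\cdot)$, the term $k=a$ of \eqref{eq:F}. Then process the boxes in nondecreasing order of $\min I_3$. For each box, compute
\[
\min_{k\in I_2}\{F_\ell(a,k;\cdot)+G_\ell(k,b;\cdot)\}\qquad(a\in I_1,\ b\in I_3),
\]
and replace the entry $(a,b)$ by its minimum with this function.

Every box that updates an entry $(a,k)$ with $k\in I_2$ has a third interval starting at or before $k<\min I_3$, and so has already been processed. By induction, the entries read are thus the true functions $F_\ell(a,k;\cdot)$. By \eqref{eq:diff}, Lemma~\ref{lem:product} applies to them with $w=w_{\max}$. If $I_3$ has fewer than $s$ elements, we add dummy columns. One level takes time
\begin{equation}\label{eq:level}
\sum_{s=2^h\le n}O\bigl((n/s)^2\bigr)\,w_{\max}^{1/3}s^{2+\omega/3}W^{1+o(1)}
=n^{2+\omega/3}w_{\max}^{1/3}W^{1+o(1)}.
\end{equation}
An optimal schedule is traced back from $F_S(0,n;0)$ through \eqref{eq:G} and \eqref{eq:F} with $O(n^2)$ evaluations of staircases. Processing times and due dates enter only through additions, subtractions and comparisons. For unit weights we have $W=n$ and obtain the following result.

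\begin{theorem}\label{th:late}
There is a deterministic, strongly polynomial algorithm for \prob{\sum U_j} with running time $n^{3+\omega/3+o(1)}S$. In particular, the problem can be solved in $O(n^{3.751}S)$ time.
\end{theorem}

\section{Minimization of the weighted number of late jobs}\label{sec:weighted}

The bound \eqref{eq:level} already covers weights. It improves on $O(n^3W)$ per level when $w_{\max}\le n^c$ for a constant $c<3-\omega$. For larger weights we combine the snapshots with the following result of Barouch Essayag and Zabokritskiy (2026, Theorem 1.1), whose exponent we round up. The $(\min,+)$ product of two real $s\times s$ matrices, and all distances in a real-weighted digraph with $s$ vertices and no negative cycle, can be computed deterministically in $O(s^{2.994})$ time.

Carry out Steps 2 and 3 of Lemma~\ref{lem:product} with $D=\lceil s^{0.997}\rceil$. In each epoch, compute the $(\min,+)$ product of the row snapshots and the column snapshots. By Step 3, the answer to a query is yes if and only if $\min_k(u_k+v_k)\le m$, or $x_k\le0$ at a changed position. A batch therefore takes time
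\[
O\Bigl(\frac{sN}{D}s^{2.994}+s^2ND\log N\Bigr)=O(s^{2.997}N\log N).
\]
Summing over the batches and over the boxes of Section~\ref{sec:dp} gives $O(n^{2.997}W\log^2W)$ time per level.

For small $P$ the cited theorem applies directly. Only the values $F_\ell(a,b;t)$ with $0\le t\le P_a$ are needed, since \eqref{eq:G} and \eqref{eq:F} preserve this condition. For fixed $\ell$ and $t$, they are the distances in the acyclic digraph on $\{a:P_a\ge t\}$ with arc lengths $G_\ell(a,b;t)$. This gives $O(n^{2.994}SP)$ time. We collect these bounds.

\begin{theorem}\label{th:weighted}
For positive integer weights, \prob{\sum w_jU_j} can be solved deterministically in time $n^{2+\omega/3}S\,w_{\max}^{1/3}W^{1+o(1)}$. It can also be solved in time $O(n^{2.997}S\beta\log^2\beta)$, where $\beta=\min\{P,W\}$.
\end{theorem}

The second bound improves on $O(n^3S\beta)$ by a power of $n$ whenever $\beta$ is polynomially bounded in $n$.

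\section{Minimization of a sum of regular functions}\label{sec:sum}

Now let the $f_j$ be arbitrary regular functions with nonnegative integer values. This includes the weighted number of late jobs, the total weighted completion time and the total weighted tardiness. The algorithms of this section do not use fast matrix multiplication.

\subsection{Dynamic programming for small optimal values}

For a cost bound $v\ge0$ define, with $t$ and $c$ ranging over $\Z$,
\begin{gather*}
X_\ell^v(a,b)=\inf\{t:F_\ell(a,b;t)\le v\},\qquad
Y_\ell^v(a,b)=\inf\{t:G_\ell(a,b;t)\le v\},\\
\tau_j(v)=\sup\{c:f_j(c)\le v\}.
\end{gather*}
These values may be infinite, and $X_\ell^v(a,a)=-\infty$. Each $\tau_j(v)$ is found in $O(\log P)$ time, and in constant time for the costs $w_jU_j$. For triangular tables $X,Y$ and $a<b$ let
\[
(X\otimes Y)(a,b)=\min_{a\le k<b}\max\{X(a,k),Y(k,b)\}.
\]
With $v_1,v_2$ ranging over the nonnegative integers, \eqref{eq:G} and \eqref{eq:F} become
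\begin{align}
Y_\ell^v(a,b)&=\min_{v_1+v_2\le v}\max\{P_b-\tau_{a+1}(v_1),\ X_{\ell-1}^{v_2}(a+1,b)-p_{a+1}\},\label{eq:Y}\\
X_\ell^v(a,b)&=\min_{v_1+v_2\le v}(X_\ell^{v_1}\otimes Y_\ell^{v_2})(a,b).\label{eq:X}
\end{align}
Equation \eqref{eq:Y} holds for $\ell$-admissible pairs, and $Y_\ell^v(a,b)=+\infty$ for the others. The tables are nonincreasing in the cost bound, so for given $v$ and $v_1$ only the largest possible $v_2$ is needed.

Call a table \emph{monotone} if its rows are nondecreasing. By Lemma~\ref{lem:delete}, all $X_\ell^v$ and $Y_\ell^v$ are monotone.

\begin{lemma}\label{lem:minmax}
For monotone tables, $X\otimes Y$ can be computed in $O(n^2)$ time. The columns can be produced in increasing order, with column $b$ using only the columns $k<b$ of $X$.
\end{lemma}

\begin{proof}
Prepare each column of $Y$ in linear time for constant-time range minimum queries (Bender and Farach-Colton 2000). Fix $a$ and let $R_b(k)=\min_{a\le k'\le k}Y(k',b)$. Since $X(a,\cdot)$ is nondecreasing,
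\[
(X\otimes Y)(a,b)=\min_{a\le k<b}\max\{X(a,k),R_b(k)\}.
\]
Let $k_b$ be the least $k\in[a,b-1]$ with $X(a,k)\ge R_b(k)$, or $k_b=b$ if there is none. As $R_b$ is nonincreasing, the minimum equals $\min\{R_b(k_b-1),X(a,k_b)\}$, where a term with index outside $[a,b-1]$ is omitted. For $a\le k<k_b$ we have $X(a,k)<R_b(k)\le R_{b+1}(k)$, so $k_{b+1}\ge k_b$. One advancing pointer therefore computes row $a$ in $O(n)$ time. We keep one pointer per row and treat the columns in order.
\end{proof}

The tables with integer $v\le K$ require $O((K+1)^2)$ products per level. We advance all of them together, one column at a time, so that the entries of $X_\ell$ are known when they are read. The optimum is the least $v$ with $X_S^v(0,n)\le0$. Trying $K=1,2,4,\dots$ until it is found gives the following result.

\begin{theorem}\label{th:small}
For regular functions with nonnegative integer values, \prob{\sum f_j(C_j)} can be solved in $O(n^2S(f^*+1)^2+n(f^*+1)\log P)$ time, where $f^*$ is the optimal value. For $\sum U_j$ and $\sum w_jU_j$ the time is $O(n^2S(f^*+1)^2)$.
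\end{theorem}

For the number of late jobs this bound never exceeds $O(n^4S)$, and it is $O(n^2S)$ when the optimum is bounded by a constant.

\subsection{An approximation scheme}

Let $0<\varepsilon\le1$. First compute the optimal value $\Phi^*$ of $\Phi_{\max}$ by Theorem~\ref{th:phi}. It satisfies $\Phi^*\le f^*\le n\Phi^*$. If $\Phi^*=0$, the schedule found is optimal. Otherwise put $\eta=\varepsilon\Phi^*/(2n)$ and replace $f_j$ by $\lfloor f_j/\eta\rfloor$. The new optimum $u^*$ satisfies $u^*\le f^*/\eta\le K:=2n^2/\varepsilon$. A schedule of new cost at most $(1+\varepsilon/2)u^*$ has original cost at most
\[
\eta\bigl((1+\varepsilon/2)u^*+n\bigr)\le(1+\varepsilon)f^*.
\]
From now on we use the new costs.

We restrict the cost bounds to a geometric grid. To keep the number of roundings small we use repeated squaring, as is done for approximate shortest paths (Zwick 2002). Put
\[
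h=\lceil\log_2n\rceil,\qquad r=(S+1)(h+1),\qquad\delta=1/\lceil4(r+1)/\varepsilon\rceil,
\]
so that $(1+\delta)^{r+1}\le\exp(\varepsilon/4)\le1+\varepsilon/2$. Let $\Gamma$ consist of $0$ and all numbers $2^g(1+i\delta)\le2K$ with integers $g\ge0$ and $0\le i<1/\delta$. Then $|\Gamma|=O(\delta^{-1}\log(n/\varepsilon))$. If $x=0$, or if $1\le x\le2K/(1+\delta)$, the interval $[x,(1+\delta)x]$ meets $\Gamma$.

At level $\ell$, first evaluate \eqref{eq:Y} with $v,v_1,v_2\in\Gamma$, using the approximate tables of level $\ell-1$. Call the resulting tables $Z^v$ and put $-\infty$ on their diagonals. Then perform $h$ times the simultaneous replacement
\begin{equation}\label{eq:square}
Z^v(a,b)\ \gets\min_{v_1,v_2\in\Gamma,\ v_1+v_2\le v}(Z^{v_1}\otimes Z^{v_2})(a,b)\qquad(a<b,\ v\in\Gamma).
\end{equation}
The final $Z^v$ are the approximate tables of level $\ell$.

All these tables are monotone. For \eqref{eq:Y} this follows from the monotonicity of the previous level. For \eqref{eq:square}, let $a<b$ and let $(v_1,v_2,k)$ attain the new entry $(a,b+1)$. If $k<b$, the same choice gives no larger a value at $(a,b)$. If $k=b$, the choice $(0,v_1,a)$ gives the value $Z^{v_1}(a,b)$, which is again no larger. The tables are also nonincreasing in $v$ by construction. Hence, by Lemma~\ref{lem:minmax}, each of the $r$ steps takes $O(n^2|\Gamma|^2)$ time.

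To bound the error, call the tables \emph{$e$-accurate} for a class of arrangements if the following hold for all $a\le b$, $v\in\Gamma$ and $t\in\Z$. Costs refer to the starting time $P_a-t$, and every class includes the empty arrangements.
\begin{enumerate}
\item[(i)] If $Z^v(a,b)\le t$, the class contains an arrangement of $(a,b]$ of cost at most $v$.
\item[(ii)] If it contains one of cost at most $v/(1+\delta)^e$, then $Z^v(a,b)\le t$.
\end{enumerate}
Step \eqref{eq:Y} passes from $(\ell-1)$-arrangements to blocks. Step \eqref{eq:square} passes from concatenations of at most $2^g$ blocks to concatenations of at most $2^{g+1}$ blocks. After $h$ squarings the class consists of all $\ell$-arrangements.

Each step turns $e$-accurate tables into $(e+1)$-accurate ones. Property (i) is preserved because $v_1+v_2\le v$. For (ii), take a nonempty arrangement of cost at most $v/(1+\delta)^{e+1}$ and split it into the two parts combined by the step. In \eqref{eq:square} we choose the second part nonempty. The costs $u_1,u_2$ of the parts are nonnegative integers, so there are $v_1,v_2\in\Gamma$ with
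\[
u_i(1+\delta)^e\le v_i\le u_i(1+\delta)^{e+1}\qquad(i=1,2).
\]
Then $v_1+v_2\le v$. Both terms of the corresponding maximum are at most $t$, by (ii) for the input tables or by the definition of $\tau_{a+1}$. This proves (ii) for the output.

The tables of level $-1$ describe only empty arrangements and are exact. Those of level $S$ are therefore $r$-accurate. By (ii), the least $v\in\Gamma$ with $Z^v(0,n)\le0$ is at most $(1+\delta)^{r+1}u^*\le(1+\varepsilon/2)u^*$. Following the stored minimizers yields a schedule of cost at most $v$. Apart from the call to Theorem~\ref{th:phi}, the running time is $O(rn^2|\Gamma|^2+n|\Gamma|\log P)$.

\begin{theorem}\label{th:fptas}
For regular functions with nonnegative integer values and $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximate schedule for \prob{\sum f_j(C_j)} can be found deterministically in time $O\bigl(n^2S^3\varepsilon^{-2}\log^{O(1)}(nP/\varepsilon)\bigr)$.
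\end{theorem}

\section{Conclusions}\label{sec:conc}

We have reduced the time needed to reschedule through a LIFO buffer by a factor of $n$ for the maximum lateness, and by a factor of almost $n^{1/4}$ for the number of late jobs. For arbitrary capacity, the bounds $O(n^4)$ and $O(n^5)$ become $O(n^3)$ and $O(n^{4.751})$. The NP-hard weighted problem has a fully polynomial approximation scheme that is nearly quadratic in $n$ for small stacks. The algorithms of Sections~\ref{sec:max} and~\ref{sec:sum} are elementary, whereas the gains in Sections~\ref{sec:late} and~\ref{sec:weighted} rest on algebraic methods and are asymptotic.

For the total weighted completion time our contribution is only the approximation scheme. Each level of the exact recursion of Nicosia et al.\ is an all-pairs shortest path problem, so the result quoted in Section~\ref{sec:weighted} immediately gives $O(n^{2.994}S)$ time. We leave open whether this objective admits an exact $O(n^2S)$ algorithm, and whether the number of late jobs can be minimized in $O(n^3S)$ time.

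\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alman J, Duan R, Vassilevska Williams V, Xu Y, Xu Z, Zhou R (2025) More asymmetry yields faster matrix multiplication. Proc.\ SODA, 2005--2039.

Alman J, Vassilevska Williams V (2026) Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

Alon N, Galil Z, Margalit O (1997) On the exponent of the all pairs shortest path problem. J.\ Comput.\ Syst.\ Sci.\ 54:255--262.

Barouch Essayag I, Zabokritskiy AL (2026) Faster deterministic all-pairs shortest paths with real edge weights. arXiv:2611.17215.

Bender MA, Farach-Colton M (2000) The LCA problem revisited. Proc.\ LATIN, 88--94.

Bringmann K, Grandoni F, Saha B, Vassilevska Williams V (2019) Truly subcubic algorithms for language edit distance and RNA folding via fast bounded-difference min-plus product. SIAM J.\ Comput.\ 48:481--512.

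Chan TM, Lewenstein M (2015) Clustered integer 3SUM via additive combinatorics. Proc.\ STOC, 31--40.

Chi S, Duan R, Xie T, Zhang T (2022) Faster min-plus product for monotone instances. Proc.\ STOC; arXiv:2204.04500.

Duan R, Pettie S (2009) Fast algorithms for (max,min)-matrix multiplication and bottleneck shortest paths. Proc.\ SODA, 384--391.

Hajiaghayi M, Mittal D, Seddighin S (2026) Barely monotone $(\min,+)$-convolution in truly subquadratic time. arXiv:2610.10503.

Jin C, Park J, Saha B, Xu Y (2026) Deterministic monotone min-plus product and convolution. arXiv:2605.07150.

Johnson DB, Mizoguchi T (1978) Selecting the $K$th element in $X+Y$ and $X_1+X_2+\dots+X_m$. SIAM J.\ Comput.\ 7:147--153.

Nicosia G, Pacifici A, Pferschy U, Resch J, Righini G (2021) Optimally rescheduling jobs with a Last-In-First-Out buffer. J.\ Scheduling 24:663--680; arXiv:2106.15901.

OpenAI (2026) An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.

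Pass R (2026) Matrix multiplication from polynomial packings: a constructive and elementary proof of $\omega\le9/4$. arXiv:2610.28627.

Pferschy U, Resch J, Righini G (2022) Algorithms for rescheduling jobs with a LIFO buffer to minimize the weighted number of late jobs. J.\ Scheduling, doi:10.1007/s10951-022-00751-9.

Valiant LG (1975) General context-free recognition in less than cubic time. J.\ Comput.\ Syst.\ Sci.\ 10:308--315.

Zwick U (2002) All pairs shortest paths using bridging sets and rectangular matrix multiplication. J.\ ACM 49:289--317.

\endgroup
\end{document}
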